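\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newcommand{\tn}[1]{\bm{\mathcal{#1}}}
\newcommand{\Xs}{\tn{X}_\star}
\newcommand{\Ss}{\tn{S}_\star}
\newcommand{\Zs}{\tn{Z}_\star}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\bcdot}{\boldsymbol{\cdot}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Tensor Robust Principal Component Analysis from $n^{3/2}\log n$ Entries\\ at the Sharp Corruption Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
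Tensor robust principal component analysis (RPCA) asks for a tensor of low multilinear rank, given entries of which some are grossly wrong. Dong, Tong, Ma and Chi solved it when every entry is observed and the fraction of outliers per fiber is at most of order $1/(\mu^2r^3\kappa)$. Here $\mu$, $r$ and $\kappa$ are the incoherence, rank and condition number. They asked about missing data and about the dependence on $\kappa$. This paper gives a polynomial-time algorithm that handles missing data and has no such dependence. For an $n\times n\times n$ tensor it needs only $\mathrm{poly}(\mu r/\epsilon)\,n^{3/2}\log n$ random entries. It tolerates a fraction $\alpha$ of outliers at arbitrary fixed positions in every fiber, together with a fraction $\tau$ at random positions, whenever $2(1-\tau)(1-2\alpha\mu r)\ge1+\epsilon$. The entrywise error bound halves at every iteration, with no fresh samples. The threshold is sharp: on its other side, recovery is impossible even from all $n^3$ entries. The main tool is a reweighted gradient step on first and second moments, which makes progress whenever the outliers carry less than half of the squared error.
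\end{abstract}

\tableofcontents

\section{Introduction}

Multi-way data are often modeled by a tensor with a Tucker decomposition
\[
\Xs=\big(\bm U_\star^{(1)},\bm U_\star^{(2)},\bm U_\star^{(3)}\big)\bcdot\tn G_\star\in\RR^{n_1\times n_2\times n_3},
\]
where $\bm U_\star^{(k)}\in\RR^{n_k\times r_k}$ has orthonormal columns and $\tn G_\star$ is a small core. Write $n=\max_kn_k$ and $r=\max_kr_k$. Tensor RPCA is the problem of recovering $\Xs$ from $\tn Y=\Xs+\Ss$, where $\Ss$ holds outliers of arbitrary size.

The main theorem of Dong, Tong, Ma and Chi \cite[Theorem 1]{DTMC} shows that scaled gradient descent (ScaledGD) converges linearly to $\Xs$ in the entrywise norm. It assumes that all of $\tn Y$ is observed and that the fraction of outliers in each fiber satisfies
\begin{equation}\label{eq:old}
\alpha\le\frac{c_0}{\mu^2r_1r_2r_3\kappa}.
\end{equation}
Without outliers, about $n^{3/2}$ random entries suffice for efficient recovery \cite{XY,TMPTC}. We ask how many outliers can be tolerated at that sample size. The answer is that, for large $n$, one can tolerate as many as with the whole tensor and unlimited computation.

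\subsection{Our approach}

With about $n^{3/2}$ samples most fibers contain no observation, and the observed set is itself sparse in every fiber. Every tensor therefore fits the data up to a fiber-sparse correction. Sparsity of the outliers is useless as a constraint on the sample.

We use a consequence of sparsity that does survive sampling. If $\tn X$ is any incoherent tensor, then the outlier positions carry less than half of the squared error $\|\tn X-\Xs\|_\fro^2$. This inequality is linear in the entries of $\tn X$ and their squares, so it extends to a convex set of candidate first and second moments. At an observed entry with value $y$, candidate mean $a$ and candidate second moment $b$, we move $(a,b)$ in the direction
\begin{equation}\label{eq:score}
g(a,b;y)=(4wy-2a,\;1-2w),\qquad w=\frac{v}{v+(y-a)^2},\qquad v=b-a^2,
\end{equation}
with $w=0$ when $v=0$. A clean entry contributes exactly its expected squared error to the progress toward the truth. An outlier takes away at most its own expected squared error, whatever its value. Hence projected steps make progress up to the point where the outliers carry one half.

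These steps give an estimate that is accurate in mean square. Two rounds of row-wise robust regression make it accurate in every entry. The procedure is then repeated on the residual at half the scale.

\paragraph{Theoretical guarantees.}
We allow a fraction $\alpha$ of outliers at arbitrary fixed positions in every fiber, and a further fraction $\tau$ at random positions. Theorem~\ref{thm:main} gives entrywise linear convergence from $\mathrm{poly}(\mu r/\epsilon)\,n^{3/2}\log n$ entries, provided that
\[
2(1-\tau)\big(1-\alpha\mu(r_1+r_2)\big)\ge1+\epsilon .
\]
This covers $\alpha\le(1-\epsilon)/(4\mu r)$ when $\tau=0$, and $\tau\le(1-\epsilon)/2$ when $\alpha=0$. Theorem~\ref{thm:lower} shows that for equal ranks the whole curve between these endpoints is sharp. The corruption level, sample size and convergence rate do not depend on $\kappa$.

\paragraph{Comparisons to prior art.}
Table~\ref{tab} lists the closest guarantees. Each slice of $\Xs$ is an incoherent matrix, so matrix RPCA applied slice by slice already improves \eqref{eq:old} to order $1/(\mu r)$. For example, the conditions of \cite{HKZ} hold when $\alpha\le1/(15\mu r)$. A matrix method applied to slices or to an unfolding needs an observation in every column, and thus at least $n^2$ entries. We know of no published polynomial-time guarantee with outlier level even of order $1/(\mu r)$ below that sample size.

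The price is computational. Our algorithm solves semidefinite programs and its exponents in $\mu r/\epsilon$ are large. It is not a practical substitute for ScaledGD.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Method & Outliers per fiber & Observed entries\\\hline
ScaledGD for RPCA \cite{DTMC} & $c/(\mu^2r^3\kappa)$ & $n^3$\\
Matrix RPCA on slices \cite{HKZ,NNSAJ} & $c/(\mu r)$ & $n^3$\\
Robust matrix completion on slices \cite{CGJ} & $c/(\mu r)$ & at least $n^2$\\
ScaledGD for completion \cite{TMPTC} & $0$ & $\mathrm{poly}(\mu r\kappa\log n)\,n^{3/2}$\\
Theorem~\ref{thm:main} & $(1-\epsilon)/(4\mu r)$ & $\mathrm{poly}(\mu r/\epsilon)\,n^{3/2}\log n$
\end{tabular}
\caption{Guarantees for $n\times n\times n$ tensors of multilinear rank $(r,r,r)$, with $\tau=0$.}\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Provable algorithms for matrix RPCA.}
The convex approach began with \cite{CLMW,CSPW}. Deterministic outlier levels of order $1/(\mu r)$ were reached by convex \cite{HKZ} and nonconvex \cite{NNSAJ} methods, and with missing data in \cite{CGJ}. Our model, which mixes fixed outliers, random outliers and missing entries, follows the matrix model of \cite{CJSC}.

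\paragraph{Provable algorithms for tensor RPCA.}
Riemannian methods for the Tucker model are analyzed in \cite{CLX,SX}, starting from a good initial point. The second paper also treats missing values by sample splitting. Both allow dense noise, which we do not, and \cite{CLX} bounds the outliers per slice, so their results are not contained in ours.

\paragraph{Low-rank tensor recovery and borrowed techniques.}
Barak and Moitra \cite{BM} complete a tensor approximately from about $n^{3/2}$ entries, with an error that includes the average size of the noise. Our set $\TT$ and the proof of Lemma~\ref{lem:sample}(a) adapt their argument, which goes back to the refutation of random formulas \cite{CGL}. Bounded rank-one atoms were used for completion in \cite{GPY}. Alternating approximate completion of a residual with repair by regression appears for matrices in \cite{KLLST}. Solving a small block and extending it appears in \cite{LLSG}, and for tensors in robust CUR methods \cite{CCHN}.

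The weight $w$ in \eqref{eq:score} is the classical Cauchy weight. Moment relaxations \cite{KKM} and regret bounds for directions that are not gradients \cite{ZJS} are established tools in robust statistics. The geometric schedule of scales is as in \cite{DTMC}. What we add is the use of \eqref{eq:score} on moments, with the candidate variance as the Cauchy scale. It yields the exact threshold without any variable that describes the outliers.

\subsection{Notation and tensor preliminaries}

We write $\cM_k$ for the mode-$k$ matricization, and
\[
[(\bm A,\bm B,\bm C)\bcdot\tn G]_{ijl}=\sum_{a,b,c}A_{ia}B_{jb}C_{lc}\,\mathcal G_{abc}.
\]
A mode-$k$ fiber fixes all indices but the $k$-th. Products, squares and inequalities of tensors are entrywise. For an array, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{L^1}$ is the \emph{mean} absolute entry, and $\rms{\cdot}$ is the root \emph{mean} square. The spectral norm is $\|\cdot\|$.

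The truncated higher-order SVD $\mathcal H_r(\tn X)$ projects each mode of $\tn X$ on the top $r$ left singular vectors of $\cM_k(\tn X)$. We assume $n\ge2$ and put $L=\log n$. The symbol $\lesssim$ hides an absolute constant.

\section{Main results}

\subsection{Problem formulation}

\begin{definition}[Incoherence]
A nonzero tensor $\Xs$ is $(\nu_1,\nu_2,\nu_3)$-incoherent if every row of $\bm U_\star^{(k)}$ has squared norm at most $\nu_k/n_k$. We put $\nu=\max_k\nu_k$.
\end{definition}

A $\mu$-incoherent tensor in the sense of \cite{DTMC} satisfies this with $\nu_k=\mu r_k$. In general $1\le r_k\le\nu_k$. From now on $r$ may be any integer with $\max_kr_k\le r\le\nu$, so the ranks need not be known.

\begin{definition}[$\alpha$-fraction sparsity]
A set $\Omega$ of positions is $\alpha$-sparse if, for $k=1,2$, every mode-$k$ fiber contains at most $\alpha n_k$ of its elements.
\end{definition}

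Unlike \cite{DTMC}, we put no condition on the third mode.

\paragraph{Observation model and goal.}
Fix $\Xs$, an $\alpha$-sparse set $\Omega$, and numbers $\tau\in[0,1/2)$ and $p\in(0,1]$. Each position belongs to a set $\Lambda$ with probability $\tau$ and to a set $O$ with probability $p$, all independently. We wish to recover $\Xs$ from the entries in $O$ of
\[
\tn Y=\Xs+\Ss,\qquad \mathrm{supp}(\Ss)\subseteq\Omega\cup\Lambda .
\]
The values of $\Ss$ are arbitrary and may depend on all random choices. The set $\Omega$ has to be fixed in advance, since for small $p$ an adversary could otherwise take $\Omega=O$.

\subsection{Proposed algorithm}

Let $c$ be a sufficiently small absolute constant, and let $C$ be sufficiently large in terms of $c$. Given $\epsilon\in(0,1)$, set
\begin{gather*}
K=C\nu^{30}\epsilon^{-10}L,\qquad J=\lceil C\nu^{22}\epsilon^{-10}\rceil,\qquad R=8r^2,\qquad \theta=\epsilon/8,\qquad\hat\nu_k=(1+\theta)\nu_k,\\
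\zeta_t=2^{-t}\zeta_0,\qquad\delta_t=c\,\epsilon^2\nu^{-11/2}\zeta_t .
\end{gather*}
Draw uniformly random subsets $I_k\subseteq[n_k]$ of size $m_k=\min\{n_k,\lceil(K/p)^2\rceil\}$. We call $I=I_1\times I_2\times I_3$ the \emph{block}, and put $N=p|I|$ and $N_k=N/m_k$. The block only serves to save time when $p$ is large; for small $p$ it is the whole tensor.

For $i\in[n_k]$, let $I_{k,i}$ be obtained from $I$ by replacing $I_k$ with $\{i\}$. Let $\BB_k$ be the ball of row vectors in $\RR^{I_k}$ with squared norm at most $\hat\nu_k/m_k$.

\paragraph{Candidate moments.}
Let $\TT$ consist of the tensors on $I$ with entries $\langle\bm y_{ij},\bm z_l\rangle$, where $\bm y_{ij}$ and $\bm z_l$ are Euclidean vectors of norm at most one and the matrix
\begin{equation}\label{eq:Gamma}
\Gamma_{(i,j'),(i',j)}=\langle\bm y_{ij},\bm y_{i'j'}\rangle
\end{equation}
is positive semidefinite. These are semidefinite constraints on the Gram matrix of the vectors. The set $\TT$ is a convex relaxation of the bounded rank-one tensors.

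Given the current estimate $\tn X_t$, the unknown is the scaled residual $(\Xs-\tn X_t)|_I/\zeta_t$. Let $\tn A$ and $\tn B$ be candidates for its entries and their squares. Denote the mode-1 fibers of $\tn A$, $\tn B$ and $\tn X_t|_I/\zeta_t$ by $\bm a_{jl}$, $\bm b_{jl}$ and $\bm x_{jl}$. We say that $(\tn A,\tn B)\in\KK_t$ if
\[
\tn A\in R\,\TT,\qquad\tn B\in R^2\,\TT,\qquad\tn B\le2,
\]
and there are matrices $\bm\Sigma_{jl}\succeq\bm a_{jl}\bm a_{jl}^\top$ with diagonal $\bm b_{jl}$ such that, for all $j$ and $l$,
\begin{equation}\label{eq:lev}
\widetilde{\bm\Sigma}_{jl}\preceq\frac{\hat\nu_2}{m_2}\sum_{j'\in I_2}\widetilde{\bm\Sigma}_{j'l},
\qquad\text{where}\quad
\widetilde{\bm\Sigma}_{jl}=\bm\Sigma_{jl}+\bm a_{jl}\bm x_{jl}^\top+\bm x_{jl}\bm a_{jl}^\top+\bm x_{jl}\bm x_{jl}^\top .
\end{equation}
Constraint \eqref{eq:lev} expresses incoherence in the second mode. The set $\KK_t$ is compact and convex.

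\paragraph{Reweighted gradient steps.}
Start from any $P_1=(\tn A_1,\tn B_1)\in\KK_t$. Given $P_s=(\tn A_s,\tn B_s)$, use \eqref{eq:score} to define
\[
[g_s]_\omega=g\big([\tn A_s]_\omega,[\tn B_s]_\omega;[\tn Y-\tn X_t]_\omega/\zeta_t\big),\qquad\omega\in O\cap I .
\]
Let $\Pi$ be the Euclidean projection onto the restriction of $\KK_t$ to the positions in $O\cap I$. Choose $P_{s+1}\in\KK_t$ with
\begin{equation}\label{eq:step}
\Big\|P_{s+1}|_{O\cap I}-\Pi\big(P_s|_{O\cap I}+g_s/\sqrt J\big)\Big\|_2\le\sqrt{|O\cap I|}\,/J .
\end{equation}
The estimate of the block is
\begin{equation}\label{eq:core}
\tn G_t=\mathcal H_r\Big(\tn X_t|_I+\frac{\zeta_t}J\sum_{s=1}^J\tn A_s\Big).
\end{equation}

\paragraph{Factor refinement.}
We compute matrices $\bm U^{(k)}$ with rows $\bm u^{(k)}_i\in\BB_k$. For $i\in I_k$, the initial row minimizes
\begin{equation}\label{eq:init}
\rms{\bm u\,\cM_k(\tn G_t)-[\cM_k(\tn G_t)]_{i,:}}\quad\text{over }\bm u\in\BB_k,
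\end{equation}
up to an additive error $\delta_t$. A \emph{sweep} computes new rows for all three modes from the old rows. For each $i\in[n_1]$, the new $\bm u_i^{(1)}$ minimizes
\begin{equation}\label{eq:sweep}
\frac1{N_1}\sum_{(i,j,l)\in O\cap I_{1,i}}\Big|[\tn Y]_{ijl}-\big(\bm u,\bm u^{(2)}_j,\bm u^{(3)}_l\big)\bcdot\tn G_t\Big|\quad\text{over }\bm u\in\BB_1,
\end{equation}
again up to $\delta_t$. The other two modes are treated symmetrically.

\begin{algorithm}[h]
\caption{Reweighted moment descent for tensor RPCA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the entries of $\tn Y$ in $O$, and the parameters $p,\nu_1,\nu_2,\nu_3,r,\epsilon,\zeta_0$.
\STATE \textbf{Initialization:} draw $I_1,I_2,I_3$ and set $\tn X_0=\bm0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Compute $\tn G_t$ by \eqref{eq:step} and \eqref{eq:core}.
\STATE Initialize the factors by \eqref{eq:init} and perform two sweeps \eqref{eq:sweep}.
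\STATE Set $\tn X_{t+1}=(\bm U^{(1)},\bm U^{(2)},\bm U^{(3)})\bcdot\tn G_t$, stored in factored form.
\ENDFOR
\STATE \textbf{Output:} the factors of $\tn X_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:main}
Let $\Xs$ be $(\nu_1,\nu_2,\nu_3)$-incoherent, let $\zeta_0\ge\|\Xs\|_\infty$, and suppose that
\begin{equation}\label{eq:threshold}
2(1-\tau)\big(1-\alpha(\nu_1+\nu_2)\big)\ge1+\epsilon .
\end{equation}
Suppose also that either $(p,\tau)=(1,0)$ or
\begin{equation}\label{eq:samples}
p\,n_1n_2n_3\ge Kn^{3/2}=C\nu^{30}\epsilon^{-10}\,n^{3/2}\log n .
\end{equation}
Then with probability at least $1-n^{-10}$, simultaneously for all $\Ss$ supported on $\Omega\cup\Lambda$ and all $t\ge0$, the iterate $\tn X_t$ of Algorithm~\ref{alg} has multilinear rank at most $(r,r,r)$ and satisfies
\begin{equation}\label{eq:conv}
\|\tn X_t-\Xs\|_\infty\le2^{-t}\zeta_0 .
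\end{equation}
The first $T$ iterations take $n\cdot\mathrm{poly}(\min\{n,1/p\},K,T)$ arithmetic operations, counting an SVD at its usual polynomial cost.
\end{theorem}

The next theorem shows that \eqref{eq:threshold} cannot be relaxed when $\nu_k=\mu r$.

\begin{theorem}\label{thm:lower}
Let $n_1=n_2=n_3=n$ and $p=1$. Let $b\le n/r$ be a positive even integer and $\mu=n/(rb)$. Suppose that $2(1-\tau)(1-2\alpha\mu r)\le1-\epsilon$. For every estimator $\widehat{\tn X}$ there are a $\mu$-incoherent $\Xs$ with multilinear rank $(r,r,r)$, $\kappa=1$ and $\|\Xs\|_\infty=1$, a set $\Omega$ that is $\alpha$-sparse in all three modes, and a rule for choosing $\Ss$, such that
\[
\mathbb P\big(\|\widehat{\tn X}-\Xs\|_\infty\ge1\big)\ge\tfrac12-3b^2e^{-\epsilon^2b/4}.
\]
\end{theorem}

We record some consequences.
\begin{itemize}
\item \textbf{The setting of \cite{DTMC}.} Take $(p,\tau)=(1,0)$ and $\epsilon=1/2$. Then \eqref{eq:old} with $c_0\le1/8$ implies \eqref{eq:threshold}, and no condition on $n$ is needed. Their choice $\zeta_0\le2\|\Xs\|_\infty$ and \cite[Lemma 5]{DTMC} show that \eqref{eq:conv} implies their Frobenius and entrywise bounds after $O(\log(2\mu r\kappa))$ additional iterations.

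\item \textbf{Exact recovery.} One sample serves all iterations, so it determines $\Xs$ exactly. Let $\tn S_t$ be the soft thresholding of $\tn Y-\tn X_t$ at level $\zeta_t$. On $O$, it vanishes wherever $\Ss$ does and is within $2\zeta_t$ of $\Ss$ entrywise.

\item \textbf{Running time.} The time is always polynomial. For fixed $p$, $\nu$, $\epsilon$ and $T$ it is $n\,\mathrm{polylog}(n)$, which for balanced dimensions is far less than the size of the tensor.

\item \textbf{The exponent $3/2$.} A rank-one sign tensor with random sign flips is an instance of noisy planted 3-XOR. For that problem, polynomial-time recovery from $n^{3/2-\Omega(1)}$ samples is believed to be impossible; see \cite{BM,FPV} for evidence.
\end{itemize}

\section{Outline of the analysis}

We prove Theorem~\ref{thm:main} by induction, with the hypothesis
\begin{equation}\label{eq:ind}
\|\tn X_t-\Xs\|_\infty\le\zeta_t,\qquad\mathrm{rank}\,\cM_k(\tn X_t)\le r\quad(k=1,2,3).
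\end{equation}
The lemmas below assume the conditions of the theorem. Put
\[
\Zs=\Xs|_I,\qquad\hat\alpha=\alpha+\frac\theta{\nu_1+\nu_2},\qquad\gamma=\hat\alpha(\hat\nu_1+\hat\nu_2).
\]
Since $\alpha(\nu_1+\nu_2)\le1/2$, we have $\gamma\le\alpha(\nu_1+\nu_2)+2\theta$.

Define $\xi_\omega=0$ for $\omega\notin O$, $\xi_\omega=-1$ for $\omega\in O\cap(\Omega\cup\Lambda)$, and $\xi_\omega=1$ otherwise. These variables are independent, with $\EE\xi_\omega^2=p$ and $\EE\xi_\omega=p\,(2(1-\tau)1_{\omega\notin\Omega}-1)$. By \eqref{eq:threshold}, every nonnegative array $\phi$ satisfies
\begin{equation}\label{eq:margin}
\sum_{\omega\in\Omega}\phi_\omega\le\gamma\sum_\omega\phi_\omega
\quad\Longrightarrow\quad
\sum_\omega(\EE\xi_\omega)\phi_\omega\ge p(\epsilon-4\theta)\sum_\omega\phi_\omega=\frac{p\epsilon}2\sum_\omega\phi_\omega .
\end{equation}

\paragraph{Properties of the sample.}
All randomness is confined to the next two lemmas. Their conclusions involve neither $t$ nor the values of $\Ss$.

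\begin{lemma}[The block is representative]\label{lem:block}
With probability at least $1-n^{-11}$, the following hold.
\begin{enumerate}
\item[(a)] There are matrices $\bm V^{(k)}$ with rows $\bm v_i^{(k)}\in\BB_k$ such that $\Xs=(\bm V^{(1)},\bm V^{(2)},\bm V^{(3)})\bcdot\Zs$. The rows indexed by $I_k$ form an orthogonal projection $\bm P^{(k)}$ that fixes the mode-$k$ fibers of $\Zs$.
\item[(b)] For $k=1,2$, every mode-$k$ fiber contains at most $\hat\alpha m_k$ elements of $\Omega$ whose $k$-th index lies in $I_k$.
\end{enumerate}
\end{lemma}

For modes $k\ne k'$, define a nonnegative matrix by
\[
[\bm W_{kk'}]_{ij}=\frac1{N_k}\,\big|\{\omega\in O\cap I_{k,i}:\ \omega_{k'}=j\}\big|,\qquad i\in[n_k],\ j\in I_{k'} .
\]
In a product $\bm W_{kk'}\bm W_{k'k''}$, the second factor is restricted to the rows in $I_{k'}$.

\begin{lemma}[Uniform sampling bounds]\label{lem:sample}
Fix a block as in Lemma~\ref{lem:block}. With probability at least $1-n^{-11}$, the following hold.
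\begin{enumerate}
\item[(a)] Every $\tn A\in\TT$ satisfies $\big|\sum_{\omega\in I}(\xi_\omega-\EE\xi_\omega)[\tn A]_\omega\big|\lesssim N\sqrt{L/K}$.
\item[(b)] For every $k$, every $i\in[n_k]$, and every $\bm h$ in the row space of $\cM_k(\Zs)$, viewed as an array on $I_{k,i}$,
\[
\frac1{N_k}\sum_{\omega\in I_{k,i}}\xi_\omega|h_\omega|\ge\frac\epsilon{8\nu}\rms{\bm h}.
\]
\item[(c)] All row sums of $\bm W_{kk'}$ are at most $2$. Moreover, $\|\bm W_{kk'}\bm W_{k'k''}\bm f\|_\infty\lesssim\rms{\bm f}$ for all $\bm f$, whenever $k\ne k'$ and $k'\ne k''$.
\end{enumerate}
\end{lemma}

\paragraph{Induction: contraction in mean square.}
From here on, assume the conclusions of Lemmas~\ref{lem:block} and~\ref{lem:sample}, and that \eqref{eq:ind} holds at iteration $t$. Let $\tn D=(\Xs-\tn X_t)|_I/\zeta_t$. The expected squared error of a candidate $P=(\tn A,\tn B)\in\KK_t$ is
\[
\bm\Delta(P)=\tn B-2\tn A\tn D+\tn D^2\ \ge\ (\tn A-\tn D)^2 .
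\]

\begin{lemma}[Error carried by the outliers]\label{lem:energy}
The point $P_\star=(\tn D,\tn D^2)$ lies in $\KK_t$. Every $P\in\KK_t$ satisfies $\bm\Delta(P)\in4R^2\,\TT$ and
\[
\sum_{\omega\in\Omega\cap I}[\bm\Delta(P)]_\omega\le\gamma\sum_{\omega\in I}[\bm\Delta(P)]_\omega .
\]
\end{lemma}

The next lemma turns this into progress without losing a constant factor.

\begin{lemma}[The reweighted direction]\label{lem:score}
Let $a^2\le b\le2$ and $x,y\in\RR$, and put $\Delta=b-2ax+x^2$. Then $\|g(a,b;y)\|_2^2\le17$ and
\[
\big\langle g(a,b;y),\,(x-a,\,x^2-b)\big\rangle\ \ge\ \begin{cases}\Delta&\text{if }y=x,\\-\Delta&\text{for every }y.\end{cases}
\]
\end{lemma}

\begin{lemma}[Mean-square contraction]\label{lem:l2}
We have $\rms{\tn G_t-\Zs}\le\delta_t$.
\end{lemma}

\paragraph{Induction: entrywise contraction.}
A small mean-square error may still sit on the few observations of one row. Lemma~\ref{lem:sample}(c) shows that it cannot stay concentrated after two sweeps.

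\begin{lemma}[Entrywise contraction]\label{lem:inf}
We have $\|\tn X_{t+1}-\Xs\|_\infty\le\zeta_t/2$.
\end{lemma}

\begin{lemma}[Cost]\label{lem:cost}
Iteration $t$ takes $n\cdot\mathrm{poly}(\max_km_k,K,t+1)$ operations.
\end{lemma}

\paragraph{Base case and proof of Theorem~\ref{thm:main}.}
The tensor $\tn X_0=\bm0$ satisfies \eqref{eq:ind}. Lemmas~\ref{lem:block} and~\ref{lem:sample} hold together with probability at least $1-n^{-10}$. On that event, Lemma~\ref{lem:inf} propagates the error bound, and $\tn X_{t+1}$ inherits the rank bound from $\tn G_t$. Lemma~\ref{lem:cost} gives the running time. \qed

\section{Conclusions}

For large tensors, observing only about $n^{3/2}\log n$ entries and requiring polynomial time cost nothing in the number of outliers that can be corrected. Conditioning plays no role in this statement. Three questions remain.
\begin{itemize}
\item \emph{Dependence on the rank.} We did not optimize the exponent $30$ in \eqref{eq:samples}, and we do not know the right one.
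\item \emph{Faster iterations.} It is open whether a method that works only with the factors, such as ScaledGD, can reach \eqref{eq:threshold}.
\item \emph{Dense noise.} It would be useful to combine this threshold with optimal statistical rates.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:block}}

The standard facts (F1)--(F6) used in the proofs are stated in Appendix~\ref{sec:tech}.

Let $\bm F_k$ consist of the rows of $\bm U_\star^{(k)}$ indexed by $I_k$. We claim that
\begin{equation}\label{eq:embed}
\bm F_k^\top\bm F_k\succeq\frac{m_k}{(1+\theta)n_k}\bm I .
\end{equation}
If $m_k=n_k$, then \eqref{eq:embed} and part (b) are immediate for that mode. Otherwise $m_k\ge K$. Since $1/(1+\theta)\le1-\theta/2$, (F2) shows that \eqref{eq:embed} fails with probability at most $r\exp(-\theta^2m_k/(8\nu))$.

For part (b), put $u=\theta m_k/(\nu_1+\nu_2)$. By (F2), a given fiber violates the bound with probability at most
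\[
\exp\Big(-\frac{u^2}{2\alpha m_k+2u/3}\Big)\le\exp\Big(-\frac{\theta^2m_k}{4\nu}\Big).
\]
A union bound over three modes and at most $2n^2$ fibers gives the stated probability.

Set $\bm V^{(k)}=\bm U_\star^{(k)}\bm F_k^\dagger$. By \eqref{eq:embed}, its rows lie in $\BB_k$ and $\bm V^{(k)}\bm F_k=\bm U_\star^{(k)}$. Part (a) follows from $\Zs=(\bm F_1,\bm F_2,\bm F_3)\bcdot\tn G_\star$ and $\bm P^{(k)}=\bm F_k\bm F_k^\dagger$. \qed

\section{Proof of Lemma~\ref{lem:sample}}

Write $E_\omega=\xi_\omega-\EE\xi_\omega$. These variables are independent and centered, with $|E_\omega|\le2$ and $\EE E_\omega^2\le p$.

\paragraph{Step 0: preliminaries.}
Let $\bm h$ be as in (b). As a matrix indexed by the two remaining modes, it is fixed on both sides by the projections of Lemma~\ref{lem:block}. Hence $\|\bm h\|_\infty\le2\nu\rms{\bm h}$. Together with $\rms{\bm h}^2\le\|\bm h\|_\infty\|\bm h\|_{L^1}$, this gives
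\begin{equation}\label{eq:flat}
\rms{\bm h}\le2\nu\|\bm h\|_{L^1},\qquad\|\bm h\|_\infty\le4\nu^2\|\bm h\|_{L^1}.
\end{equation}
Choose $k'\in\{1,2\}\setminus\{k\}$. The entries of $\bm P^{(k')}$ are at most $\hat\nu_{k'}/m_{k'}$ in absolute value. So each entry of $\bm h$ is at most $\hat\nu_{k'}/m_{k'}$ times the absolute sum of its mode-$k'$ fiber. By Lemma~\ref{lem:block}(b), $\Omega$ carries at most a fraction $\hat\alpha\hat\nu_{k'}\le\gamma$ of $\sum|h_\omega|$. Then \eqref{eq:margin} gives
\begin{equation}\label{eq:rowmean}
\sum_{\omega\in I_{k,i}}(\EE\xi_\omega)|h_\omega|\ge\frac\epsilon2N_k\|\bm h\|_{L^1}.
\end{equation}

If $(p,\tau)=(1,0)$, then $E_\omega=0$ and every row of $\bm W_{kk'}$ is uniform with sum one. The lemma follows in this case.

Now assume \eqref{eq:samples}, and put $m=\max_km_k$ and $d=m^{3/2}$. We claim that
\begin{equation}\label{eq:N}
N\ge Kd .
\end{equation}
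If $m=n$, this is \eqref{eq:samples}. Otherwise the longest mode has block size $m\ge(K/p)^2$. The product of the other two block sizes is either at least $m$ or equal to $n_1n_2n_3/n$. In both cases it is at least $K\sqrt m/p$, which proves \eqref{eq:N}. Since $|I|\le d^2$, we also have $pd\ge K$ and $N_k\ge K$.

Each tail bound below is applied with failure probability $n^{-20}$, and there are at most $30n$ of them.

\paragraph{Step 1: proof of (a).}
Let $Z$ be the supremum over $\TT$ of the left side in (a). For $\tn A\in\TT$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{\omega\in I}E_\omega[\tn A]_\omega\Big)^2\le m_3\sum_l\Big\|\sum_{i,j}E_{ijl}\bm y_{ij}\Big\|_2^2\le m_3\Big(\sum_{\omega\in I}E_\omega^2+\langle\bm T,\bm\Gamma\rangle\Big),
\]
where $\bm\Gamma$ is as in \eqref{eq:Gamma} and
\[
\bm T=\sum_l\sum_{(i,j)\ne(i',j')}E_{ijl}E_{i'j'l}\,\bm e_{(i,j')}\bm e_{(i',j)}^\top .
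\]
The matrix $\bm\Gamma$ is positive semidefinite with trace at most $m_1m_2$. Therefore
\begin{equation}\label{eq:EZ}
\EE Z^2\le m_3N+|I|\,\EE\|\bm T\| .
\end{equation}

For $H\subseteq I$, let $\bm T_H$ keep the terms with $(i,j,l)\in H$ and $(i',j',l)\notin H$. The average of $\bm T_H$ over all $H$ is $\bm T/4$, so it suffices to bound $\EE\|\bm T_H\|$ for a fixed $H$. Let $\tn F$ equal $E$ on $I\setminus H$ and zero on $H$, with slices $\bm F_l\in\RR^{m_1\times m_2}$. After a permutation of its columns,
\[
\bm T_H=\sum_{(i,j,l)\in H}E_{ijl}\,(\bm e_i\bm e_j^\top)\otimes\bm F_l^\top .
\]
Given $\tn F$, the terms are independent and centered, with norm at most $2\max_l\|\bm F_l\|$. The two variance matrices in (F1) are bounded by $pm_2\,\bm I\otimes\sum_l\bm F_l^\top\bm F_l$ and $pm_1\,\bm I\otimes\sum_l\bm F_l\bm F_l^\top$. Hence
\[
\EE\big[\|\bm T_H\|\,\big|\,\tn F\big]\lesssim\sqrt{pL}\sum_{k=1,2}\sqrt{m_k}\,\|\cM_k(\tn F)\|+L\max_l\|\bm F_l\| .
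\]
Apply (F1) again, to $\cM_k(\tn F)$ and to the block diagonal matrix with blocks $\bm F_l$:
\[
\EE\|\cM_k(\tn F)\|\lesssim\sqrt{pL\max\{m_k,|I|/m_k\}}+L,\qquad\EE\max_l\|\bm F_l\|\lesssim\sqrt{pLm}+L .
\]
Using $m\le d$, $|I|\le d^2$ and $pd\ge L$, we obtain
\[
\EE\|\bm T\|\lesssim pLd+L\sqrt{pLd}+L^2\lesssim pLd .
\]
By \eqref{eq:EZ} and \eqref{eq:N}, $\EE Z^2\lesssim NLd\le N^2L/K$. Tensors in $\TT$ have entries in $[-1,1]$, so (F3) gives $Z\lesssim\EE Z+\sqrt{NL}+L\lesssim N\sqrt{L/K}$.

\paragraph{Step 2: proof of (b).}
Fix $k$ and $i$. Let $Z'$ be the supremum of $\big|\sum_{\omega\in I_{k,i}}E_\omega|h_\omega|\big|$ over all $\bm h$ in the row space with $\|\bm h\|_\infty\le1$. Let $\bm P$ project onto that space, which has dimension at most $r$, and let $\sigma_\omega$ be independent random signs. By (F4),
\[
\EE Z'\le4\,\EE\sup_{\bm h}\Big|\sum_\omega\sigma_\omega\xi_\omega h_\omega\Big|\le4\sqrt{|I_{k,i}|}\;\EE\|\bm P(\sigma_\omega\xi_\omega)_\omega\|_2\le4\sqrt{N_kr}.
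\]
By (F3), $Z'\lesssim\sqrt{N_k(r+L)}+L$. Since $N_k\ge K$, this gives $Z'\le\epsilon N_k/(16\nu^2)$. By homogeneity and \eqref{eq:flat}, every $\bm h$ in the row space satisfies
\[
\Big|\sum_\omega E_\omega|h_\omega|\Big|\le\frac\epsilon4N_k\|\bm h\|_{L^1}.
\]
Combining this with \eqref{eq:rowmean} and \eqref{eq:flat} proves (b).

\paragraph{Step 3: proof of (c).}
The count $|O\cap I_{k,i}|$ has mean $N_k\ge K$, so it is at most $2N_k$ by (F1). This bounds the row sums.

Row $i$ of $\bm W_{kk'}$ is the constant vector $1/m_{k'}$ plus
\[
N_k^{-1}\sum_{\omega\in I_{k,i}}(1_{\omega\in O}-p)\bm e_{\omega_{k'}}^\top .
\]
By (F1), this sum has Euclidean norm $\lesssim\sqrt{L/N_k}\le\sqrt{Lm/N}$. Hence, for every $\bm f'$,
\begin{equation}\label{eq:W1}
\|\bm W_{kk'}\bm f'\|_\infty\lesssim\big(1+\sqrt{Lm^2/N}\big)\rms{\bm f'} .
\end{equation}
Similarly, on the rows in $I_{k'}$, the matrix $\bm W_{k'k''}$ is the uniform averaging matrix plus
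\[
\bm M=\frac{m_{k'}}N\sum_{\omega\in I}(1_{\omega\in O}-p)\,\bm e_{\omega_{k'}}\bm e_{\omega_{k''}}^\top .
\]
Here (F1) gives $\|\bm M\|\lesssim m_{k'}\sqrt{L/(N\min\{m_{k'},m_{k''}\})}$, and so $\rms{\bm M\bm f}\lesssim\sqrt{Lm/N}\,\rms{\bm f}$. Apply the row-sum bound to the mean of $\bm f$, and \eqref{eq:W1} to $\bm M\bm f$. By \eqref{eq:N},
\[
\|\bm W_{kk'}\bm W_{k'k''}\bm f\|_\infty\lesssim\Big(1+\sqrt{Lm/N}+Lm^{3/2}/N\Big)\rms{\bm f}\lesssim\rms{\bm f}.
\]
This completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:energy}, \ref{lem:score} and~\ref{lem:l2}}

\subsection{Proof of Lemma~\ref{lem:energy}}

\paragraph{Step 1: membership in $\TT$.}
Call a tensor $(a_ib_jc_l)$ an \emph{atom} if all $a_i,b_j,c_l$ lie in $[-1,1]$. The set $\TT$ is convex and symmetric, and it contains the all-ones tensor. It is closed under multiplication by an atom. Indeed, replacing $\bm y_{ij}$ by $a_ib_j\bm y_{ij}$ and $\bm z_l$ by $c_l\bm z_l$ multiplies $\bm\Gamma$ on both sides by the same diagonal matrix.

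By \eqref{eq:ind}, $\|\tn D\|_\infty\le1$ and each matricization of $\tn D$ has rank at most $2r$. Among the rows of $\cM_1(\tn D)$, choose a basis of maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Doing the same in mode 2 gives
\[
[\tn D]_{ijl}=\sum_{a,b}\lambda_{ia}\lambda'_{jb}[\tn D]_{i_aj_bl},\qquad|\lambda_{ia}|,|\lambda'_{jb}|\le1 .
\]
So $\tn D$ is a sum of at most $4r^2=R/2$ atoms. Consequently
\begin{equation}\label{eq:atoms}
\tn D\in\tfrac R2\,\TT,\qquad\tn D^2\in\tfrac{R^2}4\,\TT,\qquad\tn A\tn D\in\tfrac{R^2}2\,\TT\quad\text{for }\tn A\in R\,\TT .
\end{equation}
This shows that $\bm\Delta(P)\in4R^2\,\TT$.

\paragraph{Step 2: feasibility of $P_\star$.}
Take $\tn A=\tn D$ and $\bm\Sigma_{jl}=\bm a_{jl}\bm a_{jl}^\top$. Then $\widetilde{\bm\Sigma}_{jl}=\bm s_{jl}\bm s_{jl}^\top$, where $\bm s_{jl}$ is the mode-1 fiber of $\Zs/\zeta_t$. For any $\bm q$, the vector $(\bm q^\top\bm s_{jl})_{j\in I_2}$ is fixed by $\bm P^{(2)}$. Hence
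\[
(\bm q^\top\bm s_{jl})^2\le\frac{\hat\nu_2}{m_2}\sum_{j'}(\bm q^\top\bm s_{j'l})^2,
\]
which is \eqref{eq:lev}. The remaining constraints follow from \eqref{eq:atoms} and $\|\tn D\|_\infty\le1$.

\paragraph{Step 3: the error on $\Omega$.}
Fix $P\in\KK_t$ and $l\in I_3$. Let $\bm X$ be an auxiliary Gaussian matrix whose $j$-th column has mean $\bm x_{jl}+\bm a_{jl}$ and covariance $\bm\Sigma_{jl}-\bm a_{jl}\bm a_{jl}^\top$. The second moment of that column is $\widetilde{\bm\Sigma}_{jl}$. Let $\bm H$ be $\bm X$ minus the $l$-th slice of $\Zs/\zeta_t$, so that $\EE H_{ij}^2=[\bm\Delta(P)]_{ijl}$. Write $\bm H=\bm H'+\bm H''$, where
\[
\bm H'=\bm P^{(1)}\bm H,\qquad\bm H''=(\bm I-\bm P^{(1)})\bm H=(\bm I-\bm P^{(1)})\bm X .
\]
The rows of $\bm P^{(1)}$ lie in $\BB_1$, and \eqref{eq:lev} can be tested on the vector $(\bm I-\bm P^{(1)})\bm e_i$. These two facts give
\[
\EE(H'_{ij})^2\le\frac{\hat\nu_1}{m_1}\sum_{i'}\EE(H'_{i'j})^2,\qquad
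\EE(H''_{ij})^2\le\frac{\hat\nu_2}{m_2}\sum_{j'}\EE(H''_{ij'})^2 .
\]
In this slice, $\Omega$ has at most $\hat\alpha m_1$ elements per column and $\hat\alpha m_2$ per row. By the triangle and Cauchy--Schwarz inequalities, and the orthogonality of $\bm H'$ and $\bm H''$,
\[
\Big(\sum_{(i,j):\,(i,j,l)\in\Omega}\EE H_{ij}^2\Big)^{1/2}\le\big(\hat\alpha\hat\nu_1\EE\|\bm H'\|_\fro^2\big)^{1/2}+\big(\hat\alpha\hat\nu_2\EE\|\bm H''\|_\fro^2\big)^{1/2}\le\big(\gamma\,\EE\|\bm H\|_\fro^2\big)^{1/2}.
\]
Square and sum over $l$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

The definition of $w$ gives $w(b-2ay+y^2)=v$. Expanding the inner product,
\begin{align*}
(4wy-2a)(x-a)+(1-2w)(x^2-b)&=\Delta-2w(x-y)^2-2v+2w(b-2ay+y^2)\\
&=\Delta-2w(x-y)^2 .
\end{align*}
This equals $\Delta$ when $y=x$. For general $y$, note that $\Delta=(x-a)^2+v$. By the Cauchy--Schwarz inequality,
\[
v(x-y)^2=\big((x-a)\sqrt v+\sqrt v\,(a-y)\big)^2\le\Delta\,\big(v+(y-a)^2\big).
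\]
So $w(x-y)^2\le\Delta$, which gives the second case.

Finally, $|1-2w|\le1$ and
\[
|4wy-2a|\le4w|y-a|+2|a|\,|1-2w|\le2\sqrt v+2|a|\le2\sqrt{2b}\le4 .
\]
Hence $\|g\|_2^2\le17$. \qed

\subsection{Proof of Lemma~\ref{lem:l2}}

Here norms and inner products of points of $\KK_t$ are taken over $O\cap I$. Put $N'=|O\cap I|$, which is at most $2N$ by Lemma~\ref{lem:sample}(c). Since $\tn A^2\le\tn B\le2$ on $\KK_t$, its squared diameter is at most $12N'$.

The projection $\Pi$ is nonexpansive and fixes $P_\star$. The tolerance in \eqref{eq:step} changes a squared distance by at most $2\sqrt{12}\,N'/J\le7N'/J$. Thus
\[
\|P_{s+1}-P_\star\|_2^2\le\|P_s-P_\star\|_2^2-\frac2{\sqrt J}\langle g_s,P_\star-P_s\rangle+\frac{17N'+7N'}J .
\]
Summing over $s\le J$ gives
\[
\frac1J\sum_{s=1}^J\langle g_s,P_\star-P_s\rangle\le\frac{18N'}{\sqrt J}\le\frac{36N}{\sqrt J}.
\]

Where $\xi_\omega=1$, the scaled observation equals $[\tn D]_\omega$. Lemma~\ref{lem:score} therefore gives
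\[
\langle g_s,P_\star-P_s\rangle\ge\sum_{\omega\in I}\xi_\omega[\bm\Delta(P_s)]_\omega .
\]
Let $\bar P=(\bar{\tn A},\bar{\tn B})\in\KK_t$ be the average of $P_1,\dots,P_J$. The map $\bm\Delta$ is affine. By Lemma~\ref{lem:energy}, \eqref{eq:margin} and Lemma~\ref{lem:sample}(a),
\[
\frac{36N}{\sqrt J}\ge\sum_{\omega\in I}\xi_\omega[\bm\Delta(\bar P)]_\omega\ge\frac{\epsilon N}2\|\bm\Delta(\bar P)\|_{L^1}-O\big(R^2N\sqrt{L/K}\big).
\]
Since $R^2\le64\nu^4$, it follows that
\[
\rms{\bar{\tn A}-\tn D}^2\le\|\bm\Delta(\bar P)\|_{L^1}\lesssim\frac1\epsilon\Big(\frac1{\sqrt J}+\nu^4\sqrt{\frac LK}\Big)\lesssim\frac{\epsilon^4\nu^{-11}}{\sqrt C}.
\]
By (F5), $\rms{\tn G_t-\Zs}\le3\zeta_t\rms{\bar{\tn A}-\tn D}$. This is at most $\delta_t$ when $C$ is large in terms of $c$. \qed

\section{Proof of Lemma~\ref{lem:inf}}

Write $\delta=\delta_t$. For any $\bm u_k,\bm v_k\in\BB_k$, we have
\begin{equation}\label{eq:tele}
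\big|(\bm u_1,\bm u_2,\bm u_3)\bcdot\tn G_t-(\bm v_1,\bm v_2,\bm v_3)\bcdot\Zs\big|\le(2\nu)^{3/2}\delta+2\nu\sum_{k=1}^3\rms{(\bm u_k-\bm v_k)\cM_k(\Zs)} .
\end{equation}
To see this, first replace $\tn G_t$ by $\Zs$ using Lemma~\ref{lem:l2}. Then replace each $\bm u_k$ by $\bm v_k$ in turn, applying the Cauchy--Schwarz inequality with $\hat\nu_k\le2\nu$.

Let $\bm f_k^{\,s}$ be the vector of row errors after $s$ sweeps:
\[
f_k^{\,s}(i)=\rms{(\bm u_i^{(k)}-\bm v_i^{(k)})\cM_k(\Zs)} .
\]

\paragraph{Step 1: initialization.}
For $i\in I_k$, let $\rho_i$ be the $L^2$ norm of row $i$ of $\cM_k(\tn G_t-\Zs)$, so that $\rms{\bm\rho}\le\delta$. Row $i$ of $\cM_k(\Zs)$ equals $\bm v_i^{(k)}\cM_k(\Zs)$. Hence the objective \eqref{eq:init} differs from $\rms{(\bm u-\bm v_i^{(k)})\cM_k(\Zs)}$ by at most $\sqrt{2\nu}\,\delta+\rho_i$, uniformly on $\BB_k$. Comparing with $\bm u=\bm v_i^{(k)}$ gives $f_k^{\,0}(i)\le2\sqrt{2\nu}\,\delta+2\rho_i+\delta$. Thus
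\begin{equation}\label{eq:f0}
\rms{\bm f_k^{\,0}}\lesssim\sqrt\nu\,\delta .
\end{equation}

\paragraph{Step 2: one sweep.}
Consider mode 1 and $i\in[n_1]$. For $\bm u\in\BB_1$, put $\bm h=(\bm u-\bm v_i^{(1)})\cM_1(\Zs)$. For $(j,l)\in I_2\times I_3$, Lemma~\ref{lem:block}(a) gives
\[
\big(\bm u,\bm v_j^{(2)},\bm v_l^{(3)}\big)\bcdot\Zs=[\Xs]_{ijl}+h_{jl}.
\]
By \eqref{eq:tele} and the row-sum bound, the objective \eqref{eq:sweep} differs from $N_1^{-1}\sum_{\omega\in O\cap I_{1,i}}|[\Ss]_\omega-h_\omega|$ by at most
\[
\beta_i=2(2\nu)^{3/2}\delta+2\nu\,\big[\bm W_{12}\bm f_2^{\,s}+\bm W_{13}\bm f_3^{\,s}\big]_i,
\]
uniformly in $\bm u$. At each observed position, $|[\Ss]_\omega-h_\omega|-|[\Ss]_\omega|\ge\xi_\omega|h_\omega|$. Compare the new row with $\bm v_i^{(1)}$, for which $\bm h=\bm0$, and apply Lemma~\ref{lem:sample}(b). This gives
\[
\frac\epsilon{8\nu}f_1^{\,s+1}(i)\le2\beta_i+\delta .
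\]
The same argument applies in each mode. So, entrywise,
\begin{equation}\label{eq:rec}
\bm f_k^{\,s+1}\lesssim\frac{\nu^2}\epsilon\Big(\sqrt\nu\,\delta\,\bm1+\sum_{k'\ne k}\bm W_{kk'}\bm f_{k'}^{\,s}\Big).
\end{equation}

\paragraph{Step 3: combining two sweeps.}
The matrices $\bm W_{kk'}$ are nonnegative, so \eqref{eq:rec} can be substituted into itself. By Lemma~\ref{lem:sample}(c) and \eqref{eq:f0},
\[
\|\bm f_k^{\,2}\|_\infty\lesssim\frac{\nu^4}{\epsilon^2}\Big(\sqrt\nu\,\delta+\sum_{k'\ne k}\sum_{k''\ne k'}\|\bm W_{kk'}\bm W_{k'k''}\bm f_{k''}^{\,0}\|_\infty\Big)\lesssim\frac{\nu^{9/2}\delta}{\epsilon^2}.
\]
Now \eqref{eq:tele} and Lemma~\ref{lem:block}(a) give $\|\tn X_{t+1}-\Xs\|_\infty\lesssim\nu^{11/2}\epsilon^{-2}\delta=c\,\zeta_t$. The hidden constant does not depend on $c$ or $C$, so a small $c$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:cost}}

Let $m=\max_km_k$. Parametrize $\KK_t$ by $\tn A$, the matrices $\bm\Sigma_{jl}$, and the diagonal blocks of the two Gram matrices that certify $\tn A/R\in\TT$ and $\tn B/R^2\in\TT$. There are $\mathrm{poly}(m)$ variables, all bounded by $2$. The constraints are convex and have a polynomial-time separation oracle.

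We next exhibit an interior point. Take $\tn A=\tn D$ and $\bm\Sigma_{jl}=\bm a_{jl}\bm a_{jl}^\top+\bm I/2$, so that $\tn B=\tn D^2+1/2\le3/2$. Constraint \eqref{eq:lev} then has slack at least $(\hat\nu_2-1)\bm I/2\succeq\theta\bm I/2$. By \eqref{eq:atoms}, both $2\tn A/R$ and $2\tn B/R^2$ lie in $\TT$. Averaging their Gram matrices with $\bm I/2$ gives certificates for $\tn A/R$ and $\tn B/R^2$ with slack $1/4$ in every constraint.

Since $\|\tn X_t/\zeta_t\|_\infty\le2^t+1$, the feasible set contains a ball of radius $\theta\,2^{-t}/\mathrm{poly}(m)$. Minimizing the squared distance that defines $\Pi$ to additive accuracy $|O\cap I|/J^2$ ensures \eqref{eq:step}, by strong convexity. By (F6), this takes $\mathrm{poly}(m,K,t+1)$ operations, as does finding $P_1$.

Problems \eqref{eq:init} and \eqref{eq:sweep} are $O(n)$ convex problems over balls of dimension at most $m$, each with at most $m^2$ terms. Each objective varies by at most $\mathrm{poly}(\nu)\zeta_0$ over its ball, whatever the size of the outliers. So (F6) solves each to accuracy $\delta_t$ in $\mathrm{poly}(m,K,t+1)$ operations. The remaining work involves only the block. \qed

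\section{Proof of Theorem~\ref{thm:lower}}

Take disjoint sets $B_1,\dots,B_r\subseteq[n]$ of size $b$, and let $\tn X=\sum_{a=1}^r\bm1_{B_a}^{\otimes3}$. Let $\bm s$ be supported on $B_1$, with $b/2$ entries equal to $1$ and $b/2$ equal to $-1$. Obtain $\tn X'$ from $\tn X$ by replacing $\bm1_{B_1}$ with $\bm s$. Both tensors have the properties required of $\Xs$. They differ by $2$ on $F=\{(i,j,l):s_is_js_l=-1\}$ and agree elsewhere. The set $F$ meets $3b^2$ fibers, each in $b/2$ positions.

Define $q$ by $(1-\tau)(1-q)=1/2$. The hypothesis gives $2\alpha\mu r\ge q+\epsilon/2$. Put each position of $F$ in $\Omega$ independently with probability $q$. Since $\alpha n=2\alpha\mu r\cdot b/2$, Hoeffding's inequality shows that $\Omega$ is $\alpha$-sparse in all modes, except with probability at most $3b^2e^{-\epsilon^2b/4}$.

Whichever tensor is the truth, let the entries in $F\cap(\Omega\cup\Lambda)$ show the value of the other one. Each position of $F$ then shows either value with probability $1/2$, independently. So $\tn Y$ has the same law in both cases. No estimate is within distance less than $1$ of both tensors, so for one of them the estimator fails with probability at least $1/2$. Discard the sets $\Omega$ that are not $\alpha$-sparse, and fix the worst remaining one. \qed

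\section{Technical lemmas}\label{sec:tech}

We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Matrix Bernstein} \cite[Theorem 6.1.1]{Tro15}. Let $\bm Z_i$ be independent centered $d_1\times d_2$ matrices with $\|\bm Z_i\|\le B$. Put $V=\max\{\|\sum\EE\bm Z_i\bm Z_i^\top\|,\|\sum\EE\bm Z_i^\top\bm Z_i\|\}$ and $\ell=\log(d_1+d_2)$. Then
\[
\EE\Big\|\sum\bm Z_i\Big\|\le\sqrt{2V\ell}+\frac{B\ell}3,\qquad
\mathbb P\Big(\Big\|\sum\bm Z_i\Big\|\ge u\Big)\le\exp\Big(\ell-\frac{u^2}{2V+2Bu/3}\Big).
\]

\item[(F2)] \emph{Sampling without replacement} \cite[Theorem 2.2]{Tro11}. Sample $m$ members of a finite family of positive semidefinite $r\times r$ matrices with norms at most $B$ and average $\lambda\bm I$. For $0<u<1$, their sum has an eigenvalue below $(1-u)m\lambda$ with probability at most $r\exp(-u^2m\lambda/(2B))$. The scalar Bernstein inequality also remains valid without replacement \cite[Theorem 4]{Hoe}.

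\item[(F3)] \emph{Talagrand's inequality} \cite{Mas}. Let $\xi_i\in[-1,1]$ be independent. Let $Z=\sup_{\bm a}|\sum(\xi_i-\EE\xi_i)a_i|$, over a set of vectors with $\|\bm a\|_\infty\le1$. With probability at least $1-e^{-u}$,
\[
Z\lesssim\EE Z+\Big(u\sum\EE\xi_i^2\Big)^{1/2}+u .
\]

\item[(F4)] \emph{Symmetrization and contraction} \cite[Lemma 6.3 and Theorem 4.12]{LT}. For independent bounded $\xi_i$, independent random signs $\sigma_i$, and any bounded set of vectors $\bm h$,
\[
\EE\sup_{\bm h}\Big|\sum(\xi_i-\EE\xi_i)|h_i|\Big|\le4\,\EE\sup_{\bm h}\Big|\sum\sigma_i\xi_ih_i\Big| .
\]

\item[(F5)] \emph{Truncated higher-order SVD} \cite{DDV}. If $\tn Z$ has multilinear rank at most $(r,r,r)$, then $\|\mathcal H_r(\tn X)-\tn X\|_\fro\le\sqrt3\,\|\tn X-\tn Z\|_\fro$. Hence $\|\mathcal H_r(\tn X)-\tn Z\|_\fro\le3\|\tn X-\tn Z\|_\fro$.

\item[(F6)] \emph{Ellipsoid method} \cite[Theorem 2.4]{Bub}. Suppose that a convex body in $\RR^D$ lies in a known ball of radius $R_1$ and contains some ball of radius $R_0$. Let a convex function vary by at most $B$ on it, and let $0<u\le B$. Then $O(D^2\log(2BR_1/(R_0u)))$ steps return a feasible point whose value is within $u$ of the minimum. Each step uses one separation or subgradient query and $O(D^2)$ further operations.
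\end{enumerate}

\end{document}
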